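# The Limits of Refinement in Newtonized Orthogonal Matching Pursuit: A Cube-Root Separation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newtonized Orthogonal Matching Pursuit (NOMP) adds sinusoids one at a time and locally refines the least squares fit after each addition. We study the limit of this idea, in which every iteration returns a globally best fit. Consider $N$ uniform, untapered samples of $K$ sinusoids separated by $\Delta$ DFT bins. Over noiseless mixtures with gains of modulus at most one, the largest energy that can be removed per fitted sinusoid is of order $1+\sqrt{K/\Delta^3}$. If $\Delta\ge CK^{1/3}$, the best fit of any order $m\le K$ consists of estimates of $m$ distinct true frequencies, whatever the dynamic range. In white Gaussian noise this holds with high probability when the $m$-th strongest sinusoid has SNR above $C\log N$. The cube root is sharp. For $C\log K\le\Delta\le cK^{1/3}$, there is a noiseless pulse train on which NOMP estimates only true frequencies, while at some order a constant fraction of the frequencies in every near-optimal fit is spurious. In the same range, for sufficiently long records, a related noiseless example forces exact refinement to run for more than $c\sqrt{K\Delta}$ iterations where NOMP stops after $O(\Delta^2)$.

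## I. Introduction

Many estimators of line spectra build their model one sinusoid at a time, and therefore spend most of their iterations fitting fewer sinusoids than the data contain. They rely on the expectation that a good fit of low order consists of true components. In this paper we find the frequency separation at which this expectation fails.

Let $\mathbf x(\omega)\in\mathbb C^N$ have entries $N^{-1/2}e^{i\omega t}$, $0\le t<N$. The observation is

$$\mathbf y=\sum_{j=1}^K g_j\mathbf x(\omega_j)+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbb I_N),\tag{1}$$

where $\sigma=0$ is allowed. The $j$-th sinusoid has SNR $|g_j|^2/\sigma^2$. We measure wrap-around distance $d(\omega,\omega')$ in DFT bins, that is, in units of $2\pi/N$. The true frequencies are *$\Delta$-separated*: $d(\omega_j,\omega_k)\ge\Delta$ for $j\ne k$.

The NOMP algorithm of Mamandipoor, Ramasamy and Madhow [1] follows each detection with Newton coordinate descent on the residual energy. The convergence bounds in [1] take no credit for this refinement, and quantifying its benefit is posed there as an open problem. No refinement can reduce the residual further than global minimization over all current frequencies and gains, which we call *exact refinement*. We ask how much exact refinement can gain on a separated mixture, and whether the resulting frequencies are correct.

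### A. Contributions

Below, $c$ and $C$ are positive absolute constants.

(1) We determine the largest possible gain. Over noiseless mixtures with $|g_j|\le1$ and over all model orders, the supremum of the energy removed per fitted sinusoid is of order $1+\sqrt{K/\Delta^3}$ (Theorem 3).

(2) We show that exact refinement finds only true frequencies when $K\le c\Delta^3$. With probability at least $1-1/N$, this holds at every order $m\le K$ for which the $m$-th largest SNR exceeds $C\log N$. There is no condition on phases, dynamic range or ties between amplitudes, and the fitted frequencies are unconstrained (Theorem 4).

(3) We show that this condition is sharp up to the constant. For $C\log K\le\Delta\le cK^{1/3}$, every near-optimal fit of order $\lceil\sqrt{K\Delta}\rceil$ to a noiseless pulse train has at least $c\sqrt{K\Delta}$ spurious frequencies (Theorem 5). NOMP with fourfold oversampling has none on the same signal (Theorem 1).

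(4) We show that the final output can be affected. In the same range and for large $N$, we construct a noiseless mixture of $O(\Delta^2)$ strong and $K$ weak sinusoids, with the stopping threshold set between them. NOMP returns one estimate for each strong sinusoid and stops. Exact refinement needs more than $c\sqrt{K\Delta}$ iterations (Theorem 6). For $\Delta$ of order $\log K$, the comparison is between $O(\log^2K)$ and at least order $\sqrt K$.

The exponent has a simple explanation. When $m$ frequencies coalesce, their span approaches the modulated polynomials of degree $m-1$. These can concentrate on the first $N/m^2$ samples. A pulse train has energy of order $m^2/\Delta^2$ there, as long as $m^2\le K\Delta$. This exceeds the energy $m$ of $m$ true components once $m\gg\Delta^2$, and the two conditions are compatible when $K\gg\Delta^3$. Most of the work lies in proving that no other configuration causes an earlier failure.

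### B. Related work

Sequential fitting with re-optimization of earlier components goes back at least to RELAX [2]. The closest result to Theorem 4 is due to Kliger and Francos [3]. For a fixed mixture of two-dimensional sinusoids and a growing record, they prove that least squares with too small an order converges to the dominant components. In that limit $K$ is fixed and $\Delta\to\infty$, so no threshold is visible. Diederichs [4] gives finite-sample stability bounds for separated exponential sums. Here the competing fits need not be separated.

Greedy methods with tapered data are analyzed in [5] and [6]. Han, Huang, Wang and Zhang [6] prove recovery at constant separation for OMP with a taper and local refinement. They also localize the first untapered detection when $\Delta\ge C\log K$. Theorem 1, which serves as our point of comparison, extends their sidelobe argument to the NOMP iteration. These works do not characterize globally optimal fits of lower order.

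The concentration of sparse exponential sums near the ends of an interval is known from [7], [8], [9]. Cai, Chen, Shao and Wang [10] show that a sum of $p$ sinusoids can be approximated using at most $p$ bands of total width $\tilde O(p^2)$. They also exploit the rational form of its spectrum. Our Lemma 3 is a weak-type estimate in this spirit. It has no logarithmic loss, which matters for a sharp threshold. We combine it with a large sieve inequality that remains valid after arbitrary sinusoids are projected out (Lemma 2).

**Outline:** Section II describes the two kinds of refinement. Section III proves our main inequality, and Section IV uses it to bound the gain from refinement. Section V establishes the threshold. Section VI treats the stopping criterion, and Section VII concludes.

**Notation:** We write $\langle\mathbf v,\mathbf u\rangle=\mathbf u^H\mathbf v$. The set of linear combinations of at most $p$ sinusoids is $\Sigma_p$. Its elements extend to all integer times, and $\|\cdot\|_n$ is the norm over $0\le t<n$. Constants $c,C$ may change from line to line. In hypotheses they are suitably small and large, respectively. Throughout, $K\ge2$, $\Delta\ge1$, $K\Delta\le N$, and

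$$\kappa=K/\Delta^3,\qquad \eta=\kappa^{1/6}+\kappa^{1/4},\qquad a=\frac{\log(2K)}{\Delta}\le C\kappa^{1/3}.\tag{2}$$

For an envelope $u\in\mathbb C^N$, put $|u|_*=\max_t|u[t]|+\sum_t|u[t+1]-u[t]|$. With products taken entrywise, summation by parts gives

$$|\langle u\,\mathbf x(\omega),u'\mathbf x(\omega')\rangle|\le\frac{|u|_*|u'|_*}{2d(\omega,\omega')}.\tag{3}$$

For a $\Delta$-separated set $X$ of at most $K$ points and any $\theta$,

$$\sum_{\omega\in X:\ d(\omega,\theta)\ge\Delta/8}\frac1{d(\omega,\theta)}\le Ca.\tag{4}$$

## II. Local and Exact Refinement

Following the detection criterion of [1], we match estimated frequencies one-to-one to true frequencies less than $1/4$ bin away. Estimates left over by a largest such matching are *spurious*.

### A. Local refinement

NOMP runs as long as its residual $\mathbf r$ satisfies $|\langle\mathbf r,\mathbf x(\omega)\rangle|^2>\tau$ at some DFT frequency. An iteration has three parts.

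1. It adds the frequency that maximizes $|\langle\mathbf r,\mathbf x(\omega)\rangle|$ on a grid of spacing $1/\gamma$ bins, with that correlation as its gain.
2. It applies Newton steps to the new component, and then cyclically to all components.
3. It recomputes all gains by least squares.

To refine $(\hat g,\hat\omega)$, let $F(\omega)=\langle\mathbf y',\mathbf x(\omega)\rangle$, where $\mathbf y'$ is $\mathbf y$ minus the other estimated components. Since $\|\mathbf x(\omega)\|$ is constant, the Newton step of [1] is

$$\hat\omega'=\hat\omega-\frac{\Re\{\overline{\hat g}F'(\hat\omega)\}}{\Re\{\overline{\hat g}F''(\hat\omega)\}},\qquad \hat g'=F(\hat\omega').\tag{5}$$

It is accepted if the denominator is negative and $|F|$ increases.

**Theorem 1.** *Let $\sigma=0$, $\Delta\ge C\log K$, $\gamma\ge4$ and $\tau=1/4$. Suppose that $L$ gains have modulus one and the others have modulus at most $1/10$. For any numbers of Newton steps and cycles, NOMP stops after exactly $L$ iterations. At every stage, its frequencies are within $1/5$ bin of distinct true frequencies with unit-modulus gains.*

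**Proof:** We have $\langle\mathbf x(\omega_j),\mathbf x(\omega_j+2\pi\delta/N)\rangle=\rho(\delta)$, where

$$\rho(\delta)=e^{-i\mu\delta}D(\delta),\qquad D(\delta)=\frac{\sin\pi\delta}{N\sin(\pi\delta/N)},\qquad\mu=\pi(1-1/N).$$

By hypothesis $a$ is small and $N$ is large. We maintain the following invariant. Each estimate is assigned to its own unit-modulus component $j$, its offset satisfies $|\delta|\le1/5$, and $|\hat g-g_j\rho(\delta)|\le C_1a$.

Under the invariant, all estimated gains have modulus at most $2$. Consider the correlation with $\mathbf x(\omega)$ at any $\omega$. By (3) and (4), the true components other than the nearest one, together with their estimates, contribute $O(a)$ to this correlation and to its first two derivatives in $\delta$. The implied constant does not depend on $C_1$. We fix $C_1$ large, and then take $a$ small.

*Detection.* If the nearest component is weak or already assigned, the residual correlation is below $0.4$, because $\sqrt{1-D(\delta)^2}\le\pi/(5\sqrt3)<0.37$ for $|\delta|\le1/5$. Otherwise its modulus is $|D(\delta)|+O(a)$, where $\delta$ is the offset of $\omega$. Since $D\ge2/\pi$ on $[-1/2,1/2]$, the algorithm continues exactly when an unassigned unit-modulus component remains. Moreover, $D\ge0.97$ on $[-1/8,1/8]$, while $|D|\le0.94$ for $1/5\le|\delta|\le N/2$. Hence the new estimate satisfies the invariant.

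*Newton step.* We have $\Re\{\bar\rho\rho'\}=DD'$ and $\Re\{\bar\rho\rho''\}=D(D''-\mu^2D)$. Thus (5) gives

$$\delta'=\delta+\frac{D'(\delta)}{\mu^2D(\delta)-D''(\delta)}+O(C_1a).$$

For $|\delta|\le1/5$, we have $D\ge0.9$, $-\pi^2\le D''\le0$ and $c\le-D'(\delta)/\delta\le\pi^2/3$. Therefore $|\delta'|\le(1-c)/5+O(C_1a)\le1/5$. The new gain is $g_j\rho(\delta')+O(a)$. A rejected step changes nothing.

*Least squares.* The off-diagonal entries of the Gram matrix have absolute row sums $O(a)$. The right-hand side of the normal equations has entries $g_j\rho(\delta_j)+O(a)$. The solution therefore satisfies the invariant. ∎

### B. Exact refinement

The largest reduction in energy available with $m$ sinusoids is

$$E_m(\mathbf y)=\|\mathbf y\|^2-\inf_{\mathbf f\in\Sigma_m}\|\mathbf y-\mathbf f\|^2=\sup_{\mathbf 0\ne\mathbf f\in\Sigma_m}\frac{|\langle\mathbf y,\mathbf f\rangle|^2}{\|\mathbf f\|^2},\tag{6}$$

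with $E_0=0$. Exact refinement solves this problem at iteration $m$ and keeps the stopping rule of NOMP. Because frequencies can coalesce, the infimum need not be attained. Our positive result proves attainment, and our negative results apply to all near-minimizers.

## III. A Leakage Inequality

We bound the total correlation of an arbitrary $\mathbf f\in\Sigma_p$ with a separated family of sinusoids. In this section, $X$ is a $\Delta$-separated set of at most $K$ frequencies.

For a polynomial $H(\zeta)=\sum_kh_k\zeta^k$, define the filter $(H\mathbf f)[t]=\sum_kh_k\mathbf f[t+k]$. Then $H\mathbf x(\omega)=H(e^{i\omega})\mathbf x(\omega)$. If $\deg H\le\ell\le n$, Parseval's identity gives

$$\|H\mathbf f\|_{n-\ell}^2\le\int_0^{2\pi}|H(e^{i\omega})|^2\Big|\sum_{t=0}^{n-1}\mathbf f[t]e^{-i\omega t}\Big|^2\frac{d\omega}{2\pi}.\tag{7}$$

For a finite set $\Theta$, let $U(\omega,\Theta)=\sum_{\theta\in\Theta}1/d(\omega,\theta)$, with value $\infty$ if $\omega\in\Theta$.

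**Lemma 1.** *If $\omega\notin\Theta$, there is a polynomial $H$ of degree at most $NU(\omega,\Theta)$ that vanishes at $e^{i\theta}$ for all $\theta\in\Theta$, and whose coefficients in the variable $\zeta e^{-i\omega}$ are nonnegative and sum to one.*

**Proof:** Take $\omega=0$. For $\theta\in\Theta$, put $\alpha=2\pi d(0,\theta)/N$ and $k=\lceil\pi/(2\alpha)\rceil$. Then $\pi/2\le k\alpha\le\pi$. The polynomial

$$\frac{\zeta^{2k}-2\cos(k\alpha)\zeta^k+1}{2-2\cos(k\alpha)}$$

has nonnegative coefficients summing to one and vanishes at $e^{\pm i\alpha}$. Its degree is at most $N/d(0,\theta)$. Multiply these polynomials over $\theta$. ∎

### A. A large sieve inequality after projection

The cosecant inequality of Montgomery and Vaughan [11, Theorem 1] states that

$$\Big|\sum_{\omega\ne\omega'\in X}\frac{u_\omega\overline{u_{\omega'}}}{1-e^{i(\omega-\omega')}}\Big|\le\frac N{2\Delta}\sum_{\omega\in X}|u_\omega|^2.\tag{8}$$

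It implies the large sieve inequality $\|\sum u_\omega\mathbf x(\omega)\|^2\le(1+1/\Delta)\sum|u_\omega|^2$.

**Lemma 2.** *If the frequency set $\Theta$ of $\mathbf f$ is disjoint from $X$, then*

$$\Big(\sum_{\omega\in X}|\langle\mathbf f,\mathbf x(\omega)\rangle|\Big)^2\le\Big(\frac{5|X|}\Delta+2\sum_{\omega\in X}U(\omega,\Theta)\Big)\|\mathbf f\|^2.$$

**Proof:** Let $p=|\Theta|$, and let $W$ be the span of the corresponding sinusoids. The sum on the left equals $\langle\mathbf f,\mathbf v\rangle$ for some $\mathbf v=\sum u_\omega\mathbf x(\omega)$ with $|u_\omega|=1$. Define

$$J_n(\mathbf v)=\min_{\mathbf w\in W}\|\mathbf v-\mathbf w\|_n^2,\qquad\Phi(n)=\sum_{\omega\in X}J_n(\mathbf x(\omega)).$$

Both are nondecreasing in $n$. It suffices to bound the projected energy $\|\mathbf v\|^2-J_N(\mathbf v)$. Applying the filter of Lemma 1 to $\mathbf x(\omega)-\mathbf w$ and using (7), we get

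$$J_n(\mathbf x(\omega))\ge n/N-U(\omega,\Theta).$$

Let $A(\zeta)=\prod_{\theta\in\Theta}(\zeta-e^{i\theta})$, and let $P_0,P_1,\dots$ be the orthonormal polynomials for the measure $|A(e^{i\omega})|^2d\omega/2\pi$. Suppose $n\ge p$. A coefficient vector of length $n$ annihilates $W$ exactly when its polynomial is divisible by $A$. The polynomials $AP_k$, $k<n-p$, are an orthonormal basis of this annihilator. Hence

$$J_n(\mathbf v)=\frac1N\sum_{k<n-p}\Big|\sum_{\omega\in X}u_\omega(AP_k)(e^{i\omega})\Big|^2.$$

The same formula for single sinusoids gives $\Phi(n+1)-\Phi(n)=N^{-1}\sum_\omega|(AP_{n-p})(e^{i\omega})|^2$.

The Christoffel–Darboux formula [12, Theorem 2.2.7] reads

$$\sum_{k<r}P_k(\zeta)\overline{P_k(\zeta')}=\frac{P_r^*(\zeta)\overline{P_r^*(\zeta')}-P_r(\zeta)\overline{P_r(\zeta')}}{1-\zeta\overline{\zeta'}},$$

where the reversed polynomial $P_r^*$ has the same modulus as $P_r$ on the unit circle. Expand the squares in $J_n(\mathbf v)$. The diagonal terms sum to $\Phi(n)$. Applying (8) twice to the remaining terms yields

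$$J_n(\mathbf v)\ge\Phi(n)-\frac N\Delta\big(\Phi(n+1)-\Phi(n)\big).\tag{9}$$

This also holds for $n<p$, when $\Phi(n)=0$.

Let $\ell=\lceil N/\Delta\rceil\le\min(N,2N/\Delta)$. For some $n\in[N-\ell,N-1]$, the increment in (9) is at most $(\Phi(N)-\Phi(N-\ell))/\ell$. Since $\Phi(N)\le|X|$,

$$J_N(\mathbf v)\ge2\Phi(N-\ell)-\Phi(N)\ge|X|(1-4/\Delta)-2\sum_{\omega\in X}U(\omega,\Theta).$$

Subtract this from $\|\mathbf v\|^2\le|X|(1+1/\Delta)$. ∎

### B. The spectral tail

**Lemma 3.** *If $\mathbf f\in\Sigma_p$, $\|\mathbf f\|=1$ and $\lambda>0$, then*

$$\#\{\omega\in X:|\langle\mathbf f,\mathbf x(\omega)\rangle|>\lambda\}\le C\Big(p+\frac{p^2}\Delta+\frac p{\lambda\Delta}\Big).$$

**Proof:** Since $|X|\le N/\Delta$, we may assume $p^2\le N$. Let $W\subset\mathbb C^N$ be the span of $p$ sinusoids containing $\mathbf f$, and let $\Pi$ be the orthogonal projection onto $W$. By Lemma 6 in Appendix I, evaluation at each of the times $0$, $N-1$ and $N$ is a functional on $W$ of norm at most $Cp/\sqrt N$.

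Let $Z\mathbf u=(\mathbf u[1],\dots,\mathbf u[N-1],0)$ and $T=\Pi Z|_W$. The operator $T$ is a contraction. It has no eigenvalue of modulus one, since a corresponding eigenvector would be an eigenvector of the nilpotent $Z$ with the same eigenvalue.

We claim that, in normalized measure on the unit circle,

$$\operatorname{meas}\{\zeta:|\langle(\zeta-T)^{-1}\mathbf v,\mathbf w\rangle|>s\}\le C\|\mathbf v\|\|\mathbf w\|/s.\tag{10}$$

The function $\langle(I-\zeta T)^{-1}\mathbf v,\mathbf v\rangle$ is analytic on the closed disc and has nonnegative real part. Its value at zero is $\|\mathbf v\|^2$, which is therefore the $L^1$ norm of its real part. Kolmogorov's theorem [13, Ch. III] says that conjugation maps $L^1$ boundedly into weak $L^1$. After replacing $\zeta$ by $1/\zeta$, this gives (10) for $\mathbf w=\mathbf v$. Polarization and scaling give the general case.

Let $\mathbf e$ be the last coordinate vector and $\mathbf k=\Pi\mathbf e$, so that $\|\mathbf k\|\le Cp/\sqrt N$. For $\mathbf u\in W$, the shifted sequence $Z\mathbf u+\mathbf u[N]\mathbf e$ lies in $W$. Thus $T\mathbf u-Z\mathbf u=\mathbf u[N](\mathbf e-\mathbf k)$. For $|\zeta|=1$ and $\mathbf u=(\zeta-T)^{-1}\mathbf f$, it follows that

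$$(\zeta-Z)\mathbf u=\mathbf f+\mathbf u[N](\mathbf e-\mathbf k).$$

Apply the transform $\widehat{\mathbf v}=\sum_{t=0}^{N-1}\mathbf v[t]\zeta^{-t}$. The left side telescopes, giving

$$\widehat{\mathbf f}=\zeta\mathbf u[0]-\mathbf u[N]\big(\zeta^{1-N}-\widehat{\mathbf k}\big).\tag{11}$$

Put $\mathbf u'=(\zeta-T)^{-1}\mathbf k$. If $|\mathbf u'[0]|,|\mathbf u'[N]|\le1/2$, then (11) applied to $\mathbf k$ shows that $|\widehat{\mathbf k}|\le2$. If also $|\mathbf u[0]|,|\mathbf u[N]|\le\lambda\sqrt N/4$, then $|\widehat{\mathbf f}|\le\lambda\sqrt N$. This means $|\langle\mathbf f,\mathbf x(\omega)\rangle|\le\lambda$ for $\zeta=e^{i\omega}$.

By (10), the set on which one of these four conditions fails has measure at most $C(p^2+p/\lambda)/N$. Each condition bounds a rational function of degree at most $p$, so this set is a union of $O(p)$ arcs. An arc of normalized length $s$ contains at most $1+sN/\Delta$ points of $X$. ∎

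**Theorem 2.** *For every $\mathbf f$ in the closure of $\Sigma_p$,*

$$\sum_{\omega\in X}|\langle\mathbf f,\mathbf x(\omega)\rangle|\le(1+C\eta)\sqrt p\,\|\mathbf f\|.\tag{12}$$

*If $\mathbf f\in\Sigma_p$ and all its frequencies are at least $\Delta/8$ bins from $X$, then*

$$\sum_{\omega\in X}|\langle\mathbf f,\mathbf x(\omega)\rangle|\le C\eta\sqrt p\,\|\mathbf f\|.\tag{13}$$

**Proof:** We first prove (13), with $\|\mathbf f\|=1$. Order the terms as $b_1\ge b_2\ge\cdots$. By Lemma 3, $b_k\le Cp/(k\Delta)$ for $k>k_0=\lceil C(p+p^2/\Delta)\rceil$. Therefore

$$\sum_{k>k_0}b_k\le\frac{Cp}\Delta\log_+\frac K{k_0}\le\frac{Cp}\Delta\Big(\frac{K\Delta}{p^2}\Big)^{1/4}=C\kappa^{1/4}\sqrt p.$$

The number of remaining terms is at most $C(p+\min(K,p^2/\Delta))\le Cp(1+\sqrt{K/\Delta})$. By Lemma 2 and (4), the square of their sum is at most $Cp(a+\kappa^{1/2})$. Now use (2).

For (12), at most $p$ points of $X$ are less than $\Delta/8$ bins from a frequency of $\mathbf f$. By the large sieve, they contribute at most $\sqrt{p(1+1/\Delta)}\|\mathbf f\|$, and $1/\Delta\le\eta$. Apply (13) to the other points. The inequality passes to limits. ∎

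## IV. The Gain from Refinement

The extremal example is the pulse train

$$\mathbf y_0=\sum_{j=1}^{K}\mathbf x(\omega_j),\qquad\omega_j=2\pi(j-1)\Delta/N.\tag{14}$$

It is $\Delta$-separated and has a pulse at the start of the record.

**Lemma 4.** *If $1\le n\le\sqrt{K\Delta}$, $m\ge0$ and $E_m(\mathbf y_0)\le K/(52\Delta)$, then*

$$E_{m+n}(\mathbf y_0)\ge E_m(\mathbf y_0)+cn^2/\Delta^2.$$

**Proof:** Define the envelope

$$q[t]=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,\qquad\sin^2\theta=t/N,\quad0\le\theta\le\pi/2.$$

It is a polynomial in $t$ of degree $n-1$. By taking divided differences in $\omega$, we see that $q\,\mathbf x(\omega)$ is in the closure of $\Sigma_n$. Since $0\le q[t]\le\min(1,N/(n^2t))$ and $n^2\le N$, we have $\|q\,\mathbf x(\omega)\|^2\le3/n^2$.

For $0\le t\le N/(2K\Delta)$, we have $q[t]\ge4/\pi^2$ and $|\mathbf y_0[t]|^2\ge4K^2/(\pi^2N)$. Hence

$$B:=\sum_{t=0}^{N-1}q[t]\,|\mathbf y_0[t]|^2\ge\frac{8K}{\pi^4\Delta}\ge\frac K{13\Delta}.$$

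Let $\mathbf f$ be the projection of $\mathbf y_0$ onto the span of any $m$ sinusoids. Then $\|\mathbf f\|^2\le B/4$ and $\|q\,\mathbf y_0\|^2\le B$, so

$$\Big|\sum_j\langle\mathbf y_0-\mathbf f,q\,\mathbf x(\omega_j)\rangle\Big|\ge B-\|\mathbf f\|\sqrt B\ge B/2.$$

Some term has modulus at least $1/(26\Delta)$. Adding the best multiple of that vector $q\,\mathbf x(\omega_j)$ to $\mathbf f$ removes a further $cn^2/\Delta^2$ of energy. Take the supremum over the $m$ sinusoids. ∎

**Theorem 3.** *For every noiseless $\Delta$-separated mixture of $K$ sinusoids with $|g_j|\le1$,*

$$E_m(\mathbf y)\le m(1+C\eta)^2\quad\text{for all }m.$$

*The pulse train satisfies $E_m(\mathbf y_0)\ge cm^2/\Delta^2$ for $m\le\sqrt{K\Delta}$. Consequently, the supremum of $E_m(\mathbf y)/m$ over such mixtures and all $m\ge1$ lies between $c(1+\sqrt\kappa)$ and $C(1+\sqrt\kappa)$.*

**Proof:** The upper bound follows from (6) and (12). The lower bound is Lemma 4 applied to the empty fit. Taking $m=\lfloor\sqrt{K\Delta}\rfloor$ gives a ratio of at least $c\sqrt\kappa$. A mixture with one unit gain and all other gains tending to zero gives a ratio tending to one at $m=1$. ∎

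**Remark 1.** When $K\ll\Delta^3$ and $|g_j|\le1$, no refinement can remove more than $1+o(1)$ units of energy per iteration on average. When $K\gg\Delta^3$, much more is possible. The next section shows that the same boundary decides whether the best fit is correct.

## V. The Cube-Root Threshold

In this section $a$ is smaller than a suitable absolute constant, as the hypotheses of both theorems ensure.

### A. Separating a fit into local parts

The *cell* $I_j$ is the closed arc of radius $\Delta/8$ bins around $\omega_j$. A *pair* in this cell is a signal $\boldsymbol\phi=b\,\mathbf x(\xi)+b'\mathbf x(\xi')$ with $\xi,\xi'\in I_j$. A single sinusoid counts as a pair with $\xi=\xi'$. With $\delta=\min(1,d(\xi,\xi'))$, we have

$$\|\boldsymbol\phi\|_n\asymp|b+b'|+(|b|+|b'|)\delta\qquad(N/2\le n\le N),\tag{15}$$

with absolute implied constants. Indeed, the normalized correlation of the two sinusoids on $n$ samples has modulus at most $1-c\delta^2$, and $\|\mathbf x(\xi)-\mathbf x(\xi')\|\le2\pi\delta$.

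By (15), a pair is a sum of at most two terms $u\,\mathbf x(\xi)$ with $\xi\in I_j$ and $|u|_*\le C\|\boldsymbol\phi\|$. Use two constant envelopes if $\delta=1$, and the single envelope $b+b'e^{i(\xi'-\xi)t}$ otherwise. For pairs in distinct cells, (3) and (4) then give

$$|\langle\boldsymbol\phi_j,\boldsymbol\phi_k\rangle|\le\frac{C\|\boldsymbol\phi_j\|\|\boldsymbol\phi_k\|}{d(\omega_j,\omega_k)},\qquad\Big\|\sum_j\boldsymbol\phi_j\Big\|^2\le2\sum_j\|\boldsymbol\phi_j\|^2.\tag{16}$$

The next lemma shows that $p$ arbitrary sinusoids can cancel only $O(p)$ pairs.

**Lemma 5.** *Let $\mathbf h=\mathbf w+\sum_j\boldsymbol\phi_j$, where the $\boldsymbol\phi_j$ are pairs in distinct cells and $\mathbf w\in\Sigma_p$ has frequency set $\Theta$. Call $j$ masked if $U(\xi,\Theta)>1/8$ for a frequency $\xi$ of $\boldsymbol\phi_j$. At most $2p$ indices are masked, and*

$$\sum_{j\text{ unmasked}}\|\boldsymbol\phi_j\|^2\le C\|\mathbf h\|^2.$$

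**Proof:** At most $p$ of the $\omega_j$ are less than $\Delta/4$ bins from $\Theta$. Any other masked index has $U(\omega_j,\Theta)>1/16$. By (4), there are at most $Cap\le p$ of these.

Let $\xi$ be a frequency of an unmasked pair. Use Lemma 1, centered at $\xi$, to annihilate $\mathbf w$ and all other pairs. Multiply this filter by the moving average $\ell^{-1}\sum_{k=0}^{\ell-1}(\zeta e^{-i\xi})^k$, where $\ell=\lceil N/\Delta\rceil$. The product $H_\xi$ has degree at most $N(1/8+Ca)\le N/4$, and

$$|H_\xi(e^{i\omega})|\le\min(1,\Delta/d(\omega,\xi)).$$

Thus $\sum_\xi|H_\xi|^2\le C$ on the circle. By (7), $\sum_\xi\|H_\xi\mathbf h\|_n^2\le C\|\mathbf h\|^2$ for $n=N-\lfloor N/4\rfloor$.

For the pair $b\,\mathbf x(\xi)+b'\mathbf x(\xi')$, we have

$$H_\xi\mathbf h=b\,\mathbf x(\xi)+b'H_\xi(e^{i\xi'})\mathbf x(\xi'),\qquad|H_\xi(e^{i\xi'})-1|\le2\delta.$$

By (15), $C\|H_\xi\mathbf h\|_n$ bounds both $|b|\delta$ and $|b+b'H_\xi(e^{i\xi'})|$. Similarly, $C\|H_{\xi'}\mathbf h\|_n$ bounds $|b'|\delta$. A further use of (15) gives $\|\boldsymbol\phi_j\|\le C(\|H_\xi\mathbf h\|_n+\|H_{\xi'}\mathbf h\|_n)$. Square and sum. ∎

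### B. Sufficiency

**Theorem 4.** *Let $K\le c\Delta^3$, and order the gains so that $|g_1|\ge\dots\ge|g_K|$. With probability at least $1-1/N$, and always when $\sigma=0$, the following holds for every $1\le m\le K$ with $|g_m|>C\sigma\sqrt{\log N}$.*

*The minimum of $\|\mathbf y-\mathbf f\|$ over $\Sigma_m$ is attained. Every minimizer has $m$ frequencies, none of them spurious. The error of each, in bins, is at most*

$$C\Big(\frac{\log(2K)}\Delta+\frac{\sigma\sqrt{\log N}}{|g_m|}\Big).$$

**Proof:** Normalize $|g_m|=1$. We work on the event of Lemma 8 in Appendix II:

$$|\langle\mathbf z,\mathbf v\rangle|\le\nu\sqrt p\,\|\mathbf v\|\quad\text{for all }p\text{ and all }\mathbf v\in\overline{\Sigma_p},\qquad\nu=C\sigma\sqrt{\log N}.$$

Let $\beta$ be a small absolute constant, fixed at the end. No constant in the estimates below depends on $\beta$. The hypotheses allow us to assume $a+\eta+\nu\le\beta^3$.

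*Step 1: Fits with one frequency per cell.* Call a set $S$ of $m$ indices *admissible* if $|g_j|\ge\beta$ on $S$ and $|g_j|\le1/\beta$ off $S$. For each such set, fix a best fit of the form

$$\mathbf f_S=\sum_{j\in S}\hat g_j\mathbf x(\xi_j),\qquad\xi_j\in I_j.$$

It exists because the cells are compact and the sinusoids remain linearly independent. Write

$$\mathbf r=\mathbf y-\mathbf f_S=\mathbf z+\sum_j\boldsymbol\psi_j,$$

where $\boldsymbol\psi_j=g_j\mathbf x(\omega_j)-\hat g_j\mathbf x(\xi_j)$ on $S$ and $\boldsymbol\psi_j=g_j\mathbf x(\omega_j)$ off $S$. Let $\Psi=\max_{j\in S}\|\boldsymbol\psi_j\|$.

Replacing one fitted component by the true one cannot improve the fit. For $j\in S$, this fact, (16) and (4) give

$$\|\boldsymbol\psi_j\|^2\le2|\langle\mathbf r-\boldsymbol\psi_j,\boldsymbol\psi_j\rangle|\le C\big(a(\Psi+1/\beta)+\nu\big)\|\boldsymbol\psi_j\|.$$

Hence $\Psi\le C(a+\nu)/\beta\le C\beta^2$. Using (15),

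$$d(\xi_j,\omega_j)\le C(a+\nu)/\beta^2<1/4,\qquad|\hat g_j|\ge|g_j|/2\ge\beta/2.\tag{17}$$

In particular, $\xi_j$ is interior to its cell. The function $F(s)=\langle\mathbf r,\mathbf x(\xi_j+2\pi s/N)\rangle$ therefore satisfies the stationarity conditions

$$F(0)=0,\qquad\Re\{\overline{\hat g_j}F'(0)\}=0.$$

Within the cell, $F$, $F'$ and $F''$ are bounded by $C\beta^2$. To see this, note that the first two derivatives of $\mathbf x$ in $s$ have envelopes with $|u|_*\le C$ and lie in $\overline{\Sigma_3}$. So $\boldsymbol\psi_j$ contributes at most $C\Psi$, the other cells contribute at most $Ca/\beta$, and the noise contributes at most $C\nu$.

Let $\boldsymbol\phi=b\,\mathbf x(\xi)-\hat g_j\mathbf x(\xi_j)$, where $\xi=\xi_j+2\pi s/N\in I_j$ and $|s|=d(\xi,\xi_j)$. We claim that

$$|\Re\langle\mathbf r,\boldsymbol\phi\rangle|\le C\beta\|\boldsymbol\phi\|^2.\tag{18}$$

The inner product equals $\bar bF(s)$. If $|s|\ge1$, then (15) gives $|b|\le C\|\boldsymbol\phi\|$ and $\|\boldsymbol\phi\|\ge c\beta$, which proves the claim. If $|s|<1$, Taylor's formula and stationarity bound the left side by $C\beta^2(|b-\hat g_j|+|b||s|)|s|$. By (15), the bracket is at most $C\|\boldsymbol\phi\|$ and $|s|\le C\|\boldsymbol\phi\|/\beta$.

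*Step 2: Choosing $S$ for a given competitor.* Fix any $\mathbf f\in\Sigma_m$. Let $O$ index the cells that contain a frequency of $\mathbf f$, and put

$$S_0=\{j\in O:|g_j|\ge\beta\}\cup\{j:|g_j|>1/\beta\}.$$

- If $|S_0|\le m$, enlarge it to a set $S$ of size $m$ using indices from $\{1,\dots,m\}$. Set $\lambda=1$.
- If $|S_0|>m$, reduce it to a set $S$ of size $m$ by deleting indices with $|g_j|\le1$. This is possible because fewer than $m$ gains exceed one in modulus. Set $\lambda=1/\beta$.

In both cases $S$ is admissible. With $V=S\setminus O$ and $Q=O\setminus S$,

$$|g_j|\ge\lambda\ \text{ on }V,\qquad|g_j|\le\beta\lambda\ \text{ on }Q.\tag{19}$$

Let $G$ consist of those $j\in S$ whose cell contains exactly one frequency of $\mathbf f$, and let $p=m-|G|$. The components of $\mathbf f$ outside these cells form a signal $\mathbf w\in\Sigma_p$ with frequency set $\Theta$. Each cell indexed by $S\setminus(G\cup V)$ contains at least two points of $\Theta$, and each cell indexed by $Q$ contains at least one. Hence

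$$|V|\ge p/2,\qquad|Q|\le p.$$

Write $\mathbf h=\mathbf f-\mathbf f_S=\mathbf w+\sum_{j\in S}\boldsymbol\phi_j$. For $j\in G$, the pair $\boldsymbol\phi_j$ is the difference of the two components in $I_j$. For $j\in S\setminus G$, it is $-\hat g_j\mathbf x(\xi_j)$.

The cells indexed by $V$ do not meet $\Theta$. By (17) and (4), $\sum_{j\in V}U(\xi_j,\Theta)\le Cap$. Thus at most $p/4$ indices in $V$ are masked. Lemma 5, (17) and (19) give

$$\|\mathbf h\|\ge c\lambda\sqrt p.\tag{20}$$

*Step 3: Comparing the two fits.* Let $G'$ be the unmasked part of $G$, and let $\mathbf v=\mathbf h-\sum_{j\in G'}\boldsymbol\phi_j$. By Lemma 5 and (16), $\mathbf v\in\Sigma_{6p}$ and $\|\mathbf v\|\le C\|\mathbf h\|$. By Lemma 5 and (18),

$$\sum_{j\in G'}|\Re\langle\mathbf r,\boldsymbol\phi_j\rangle|\le C\beta\|\mathbf h\|^2.$$

We bound the four parts of $\langle\mathbf r,\mathbf v\rangle$ separately.

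(a) The cells outside $S\cup Q$ contain no frequency of $\mathbf v$. By (13), their contribution is at most $C(\eta/\beta)\sqrt p\|\mathbf v\|$.

(b) By (19) and the large sieve, the contribution of $Q$ is at most $\beta\lambda\sqrt{2p}\|\mathbf v\|$.

(c) The noise contributes at most $\nu\sqrt{6p}\|\mathbf v\|$.

(d) For $j\in S$, write $\boldsymbol\psi_j=(g_j-\hat g_j)\mathbf x(\omega_j)+\hat g_j(\mathbf x(\omega_j)-\mathbf x(\xi_j))$. Let $\theta_j(s)$, $0\le s\le1$, run at constant speed along the short arc from $\xi_j$ to $\omega_j$. Put $\tilde{\mathbf v}[t]=(t/N)\mathbf v[t]$. By (15),

$$|\langle\boldsymbol\psi_j,\mathbf v\rangle|\le C\Psi\Big(|\langle\mathbf v,\mathbf x(\omega_j)\rangle|+\int_0^1|\langle\tilde{\mathbf v},\mathbf x(\theta_j(s))\rangle|\,ds\Big).$$

Here $\tilde{\mathbf v}\in\overline{\Sigma_{12p}}$ and $\|\tilde{\mathbf v}\|\le\|\mathbf v\|$. For each $s$, the points $\theta_j(s)$ are $\Delta/2$-separated. By (12), the contribution of $S$ is at most $C\Psi\sqrt p\|\mathbf v\|$.

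Together with (20), these estimates give $|\langle\mathbf r,\mathbf v\rangle|\le C\beta\lambda\sqrt p\|\mathbf h\|\le C\beta\|\mathbf h\|^2$. If $p=0$, then $\mathbf v=\mathbf 0$ and this is immediate. For sufficiently small $\beta$, we obtain

$$\|\mathbf y-\mathbf f\|^2=\|\mathbf r\|^2-2\Re\langle\mathbf r,\mathbf h\rangle+\|\mathbf h\|^2\ge\|\mathbf y-\mathbf f_S\|^2+\tfrac12\|\mathbf f-\mathbf f_S\|^2.$$

There are finitely many admissible sets. Hence the minimum is attained, and every minimizer equals some $\mathbf f_S$. The conclusions follow from (17). ∎

### C. Necessity

**Theorem 5.** *Let $C\log K\le\Delta\le cK^{1/3}$ and $N\ge K\Delta$, and let $\mathbf y_0$ be the pulse train (14). For each integer $m$ in the nonempty range*

$$\sqrt{K\Delta}\le m\le cK/\Delta,$$

*every $\mathbf f\in\Sigma_m$ with $\|\mathbf y_0\|^2-\|\mathbf y_0-\mathbf f\|^2\ge\frac12E_m(\mathbf y_0)$ has at least $c\sqrt{K\Delta}$ spurious frequencies.*

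**Proof:** The range is nonempty because $(K/\Delta)/\sqrt{K\Delta}=\sqrt\kappa$ is large. Suppose $\mathbf f$ has $p$ spurious frequencies. Write $\mathbf f=\mathbf w+\sum\boldsymbol\phi_j$, where $\mathbf w\in\Sigma_p$ and the $\boldsymbol\phi_j$ are the matched sinusoids. By Lemma 5 and (16),

$$\mathbf f=\mathbf v+\sum_{j\text{ unmasked}}\boldsymbol\phi_j,\qquad\mathbf v\in\Sigma_{3p},\qquad\|\mathbf v\|^2+\sum_{j\text{ unmasked}}\|\boldsymbol\phi_j\|^2\le C\|\mathbf f\|^2.$$

By (3) and (4), $|\langle\mathbf y_0,\boldsymbol\phi_j\rangle|\le2\|\boldsymbol\phi_j\|$. By (12), $|\langle\mathbf y_0,\mathbf v\rangle|\le C\kappa^{1/4}\sqrt p\|\mathbf v\|$. Theorem 3 and the hypothesis on $\mathbf f$ now give

$$\frac{c_0K}\Delta\le\frac12E_m(\mathbf y_0)\le\frac{|\langle\mathbf y_0,\mathbf f\rangle|^2}{\|\mathbf f\|^2}\le C_0(m+p\sqrt\kappa)$$

for absolute constants $c_0,C_0$. If $m\le c_0K/(2C_0\Delta)$, then $p\ge cK/(\Delta\sqrt\kappa)=c\sqrt{K\Delta}$. ∎

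**Remark 2.** For large $K$, Theorem 5 applies with $\Delta=cK^{1/3}$. The smallest separation that guarantees the conclusion of Theorem 4 for all $N$, all gains and all orders is therefore $\Theta(K^{1/3})$. By Theorem 1, NOMP has no spurious frequency on $\mathbf y_0$. At the orders in Theorem 5, it consequently achieves less than half of the optimal reduction in energy, however many Newton cycles it performs.

## VI. Effect on the Stopping Criterion

Theorem 5 concerns intermediate orders. At order $K$, least squares fits a noiseless mixture exactly. However, the stopping rule is meant to leave components below its threshold unmodeled. In that situation the failure reaches the final output.

**Theorem 6.** *Let $C\log K\le\Delta\le cK^{1/3}$ and $\tau=1/4$. There is an integer $L\le C\Delta^2$ such that, for all sufficiently large $N$, some noiseless $\Delta$-separated mixture $\mathbf y$ of $L$ sinusoids of gain $1$ and $K$ sinusoids of gain $1/10$ has the following properties.*

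*(i) NOMP with $\gamma\ge4$ stops after $L$ iterations and locates each strong sinusoid within $1/5$ bin.*

*(ii) If $m\le c\sqrt{K\Delta}$, no $\mathbf f\in\Sigma_m$ whose residual energy is within $1$ of the infimum over $\Sigma_m$ satisfies the stopping criterion.*

**Proof:** Let $L=\lceil C_2\Delta^2\rceil$, with $C_2$ a large absolute constant. Since $\kappa$ is large, $L\le\sqrt{K\Delta}\le K$. Put $\mathbf y=\mathbf y_1+\mathbf y_2$, where $\mathbf y_1=\mathbf y_0/10$. The signal $\mathbf y_2$ is a sum of $L$ unit-gain sinusoids at DFT frequencies in $[\pi/2,\pi]$, at least $1/L$ radians apart. For large $N$, the mixture is $\Delta$-separated and the frequencies of $\mathbf y_1$ lie in $[0,1/2]$. Part (i) follows from Theorem 1.

For (ii), let $e_m=\inf_{\mathbf f\in\Sigma_m}\|\mathbf y_1-\mathbf f\|^2$. For $m\le c\sqrt{K\Delta}$, Theorem 3 gives $E_m(\mathbf y_0)\le Cm\sqrt\kappa\le K/(52\Delta)$. If also $m\ge L$, Lemma 4 and the choice of $C_2$ yield

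$$e_{m-L}-e_m\ge cL^2/\Delta^2\ge L+2.\tag{21}$$

Now fix $K$ and $\Delta$ and let $N\to\infty$. Divide $[1/2,1]$ into $K+1$ equal intervals. For any $\mathbf f\in\Sigma_m$, the distances of its frequencies from zero, in radians, miss the interior of one of them. Split $\mathbf f=\mathbf f_1+\mathbf f_2$ at this gap, with $\mathbf f_1$ nearer to zero. By Lemma 7 in Appendix I, uniformly in $\mathbf f$,

$$\begin{aligned}\|\mathbf y-\mathbf f\|^2&=(1+o(1))\big(\|\mathbf y_1-\mathbf f_1\|^2+\|\mathbf y_2-\mathbf f_2\|^2\big),\\ \|\mathbf y_1-\mathbf f\|^2&=(1+o(1))\big(\|\mathbf y_1-\mathbf f_1\|^2+\|\mathbf f_2\|^2\big).\end{aligned}\tag{22}$$

Take a near-optimal fit to $\mathbf y_1$ and retain only its part $\mathbf f_1$. Since $\|\mathbf y_2\|^2=L$ and $e_m$ is bounded independently of $N$, (22) shows that

$$\inf_{\mathbf f\in\Sigma_m}\|\mathbf y-\mathbf f\|^2\le e_m+L+o(1).\tag{23}$$

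Suppose $\mathbf f$ is within $1$ of this infimum and satisfies the stopping criterion. Its norm is bounded independently of $N$. At each strong frequency $\omega$ we have $\langle\mathbf y,\mathbf x(\omega)\rangle=1+o(1)$, so $|\langle\mathbf f,\mathbf x(\omega)\rangle|\ge1/2-o(1)$. By Lemma 7, $\mathbf f$ must have a frequency within $1/(3L)$ radians of $\omega$.

These $L$ frequencies are distinct and belong to $\mathbf f_2$. Thus $m\ge L$ and $\mathbf f_1\in\Sigma_{m-L}$. By (22) and (23), $e_{m-L}\le e_m+L+1+o(1)$. This contradicts (21) for large $N$. ∎

**Remark 3.** Theorem 6 is consistent with the convergence bounds of [1], which apply to any refinement that does not increase the residual energy. It shows that a smaller residual at every order can nevertheless lead to much later termination.

## VII. Conclusions

For separated mixtures, the single quantity $K/\Delta^3$ governs the limits of refinement in the worst case. When it is small, and the SNR condition holds, globally optimal fits contain only true frequencies. When it is large, exact refinement can remove much more energy, but in our examples it does so with spurious frequencies. On these examples NOMP is correct because its refinement is local.

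The counterexamples are noiseless and have aligned phases. We have not optimized the constants, so the results do not locate the transition for small instances such as the experiments in [1]. The threshold for random phases, and the effect of a taper on it, are not addressed here.

## Appendix I: Samples at the Ends of the Record

Lemma 6 is a discrete form of an inequality in [9]. Its proof uses the classical device, due to Halász, of polynomials with a prescribed zero that are nearly maximal at the origin.

**Lemma 6.** *If $p^2\le N$ and $\mathbf f\in\Sigma_p$, then for every integer $t$ and either choice of sign,*

$$|\mathbf f[t]|^2\le\frac{Cp^2}N\sum_{k=1}^{N-1}|\mathbf f[t\pm k]|^2.$$

**Proof:** Let $n=\lfloor(N-1)/p\rfloor\ge N/(4p)$ and $F(\omega)=|(n+1)^{-1}\sum_{k=0}^ne^{ik\omega}|^2$. On $[-\pi,\pi]$, we have $1-F\ge c\min(1,n^2\omega^2)$ and $F\le\pi^2/(n\omega)^2$. Hence the mean of $\log(1-F)$ is at least $-C/n$.

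By the Fejér–Riesz theorem, $1-F=|R(e^{i\omega})|^2$ for a polynomial $R$ of degree at most $n$ with no zeros in the open disc. It satisfies $R(1)=0$, and Jensen's formula gives $|R(0)|^2\ge e^{-C/n}$.

Let $H(\zeta)=\prod_\theta R(\zeta e^{-i\theta})$, with the product over the frequencies of $\mathbf f$. This filter annihilates $\mathbf f$, has degree at most $N-1$, and is bounded by one on the circle. Therefore

$$|h_0|^2\ge e^{-Cp^2/N}\ge c,\qquad\sum_{k\ge1}|h_k|^2\le1-|h_0|^2\le Cp^2/N.$$

Apply Cauchy–Schwarz to $h_0\mathbf f[t]=-\sum_{k\ge1}h_k\mathbf f[t+k]$. Time reversal gives the other sign. ∎

Quantitative continuous-time versions of the next lemma appear in [7] and [10].

**Lemma 7.** *Fix $p$ and $\alpha>0$. Let $\mathbf u,\mathbf v\in\Sigma_p$, and suppose each frequency of $\mathbf u$ is at least $\alpha$ radians from each frequency of $\mathbf v$. For $N$ large in terms of $p$,*

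$$|\langle\mathbf u,\mathbf v\rangle|\le C(p,\alpha)\|\mathbf u\|\|\mathbf v\|/N.$$

**Proof:** The monic annihilating polynomials $A_u,A_v$ have bounded coefficients, and their resultant is bounded away from zero. Hence $B_uA_u+B_vA_v=1$ has a solution of degrees less than $p$ with coefficients bounded in terms of $p$ and $\alpha$. The filter $H=B_vA_v$ reproduces $\mathbf u$ and vanishes at the frequencies of $\mathbf v$. Thus

$$\langle\mathbf u,\mathbf v\rangle=\sum_{k<2p}h_k\sum_{t=k}^{N-1+k}\mathbf u[t]\overline{\mathbf v[t-k]}.$$

If the inner range is replaced by $0\le t<N$, the expression vanishes. The terms changed involve only samples within $2p$ of the ends of the record. Apply Lemma 6 successively to the samples outside the record, and then to those inside. These samples of $\mathbf u$ are at most $C(p)\|\mathbf u\|/\sqrt N$ in modulus, and likewise for $\mathbf v$. ∎

## Appendix II: Noise

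**Lemma 8.** *With probability at least $1-1/N$, we have $|\langle\mathbf z,\mathbf f\rangle|\le C\sigma\sqrt{p\log N}\,\|\mathbf f\|$ for all $p\ge1$ and all $\mathbf f\in\overline{\Sigma_p}$.*

**Proof:** We use a standard covering argument. Since $\Sigma_N=\mathbb C^N$, assume $p\le N$. Every element of $\Sigma_p$ satisfies a linear recurrence of order $p$. Its $2N$ real coordinates are therefore polynomials of degree at most $N$ in $4p$ real parameters, namely the recurrence coefficients and the initial values.

Compare each coordinate with all multiples of $1/N$ in $[-1,1]$. By Warren's bound in the form of [14], $M$ real polynomials of degree at most $N$ in $k\le M$ variables realize at most $(CNM/k)^k$ sign patterns in $\{-,0,+\}^M$. So our comparisons have at most $N^{Cp}$ outcomes. Choose one unit vector of $\Sigma_p$ for each outcome that contains one. These vectors form a net of radius $\sqrt{2/N}$ for the unit vectors of $\Sigma_p$.

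For a fixed unit vector, $\Pr\{|\langle\mathbf z,\mathbf f\rangle|>\sigma s\}\le e^{-s^2}$. A union bound proves the assertion on all the nets with probability at least $1-1/(2N)$. With probability at least $1-1/(2N)$ we also have $\|\mathbf z\|\le C\sigma\sqrt N$. Passing from a net to $\Sigma_p$ then costs at most $C\sigma$. The inequality passes to limits. ∎
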